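\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}[Theorem]{Assumption}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sI}{\mathscr{I}}
\newcommand{\sR}{\mathscr{R}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fs}{\mathfrak{s}}
\DeclareMathOperator{\Sym}{Sym}
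\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\sgn}{sgn}

\title{Completeness of Stein's Method of Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stein's method of moments yields explicit estimators in models with an intractable normalising constant. We prove a converse. Consider the Fisher-Bingham family, or any polynomial exponential family that contains the quadratics on a sphere, torus or Stiefel manifold. Outside a fixed hypersurface of parameters, every consistent estimator computed from finitely many sample moments by arithmetic, equation solving and holonomic functions of one variable is a Stein estimator. This gives a sharp efficiency bound for all such estimators. For the Fisher-Bingham family on $\mathcal{S}^{d-1}$ one may even allow holonomic functions of $2d-2$ variables, whereas $2d-1$ variables suffice for maximum likelihood. Below this threshold no estimator is efficient. The least possible loss with moments up to degree $m$ is $m^{-m}e^{O(m)}$, and a degree proportional to $\kappa$ is necessary and sufficient to keep the efficiency bounded below over parameters of size $\kappa$.
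\end{abstract}

\section{Introduction}

Many standard models of directional statistics \cite{MJ} are exponential families with polynomial sufficient statistics. The main example on the sphere $\mathcal{S}^{d-1}\subset\RR^d$, $d\ge2$, is the \emph{Fisher-Bingham} family
\begin{align}\label{FB}
p_\theta(x)=\frac{1}{C(\mu,A)}\exp\big(\mu^\top x+x^\top Ax\big),\qquad \theta=(\mu,A).
\end{align}
Its maximum likelihood estimator (MLE) requires the constant $C(\mu,A)$, for which saddlepoint approximations \cite{KW}, differential equations \cite{HGD} and quadrature \cite{CT} have been used.

Fischer, Gaunt and Swan \cite{FGS} avoid the constant by Stein's method of moments \cite{Ebner}. They integrate by parts to obtain identities $\EE_\theta[\cA_\theta f(X)]=0$, replace expectations by sample means, and solve for $\theta$. The result is a rational function of the sample moments of degree at most four. Score matching \cite{Hyv,MKL} leads to equations of the same kind. The estimators of \cite{FGS} are proposed as explicit and nearly efficient. This raises two questions. Are there explicit estimators that do not come from integration by parts? And how efficient can an explicit estimator be?

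Earlier work deals with prescribed constructions. Local proper scoring rules are classified in \cite{PDL}. Weighted score matching \cite{KumeWalker} and a large class of scoring rules \cite{NY2} are known to give Stein estimators. Criteria for their efficiency are found in \cite{NY1,NY2}, and \cite{KHR} shows that score matching is inefficient for well separated modes. These results do not exclude a better formula based on some undiscovered nonlinear relation between moments and parameters. The \emph{linear} relations for \eqref{FB} have been studied as a holonomic system, whose rank is $2d$ \cite{Koyama,KNNT}.

We show that there are no undiscovered relations, even if they may involve logarithms, Bessel functions or hypergeometric functions and their inverses. Consequently, the explicit consistent moment estimators are all Stein estimators, and their best possible covariance can be identified. We are not aware of an earlier result of this kind.

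We work in the following setting. Let $\cM\subset\RR^d$ be an orbit of positive dimension of a compact connected group $\mathcal K$ of rotations, with invariant probability measure $\sigma$. This includes spheres, their products, Stiefel manifolds and rotation groups. Let $R_i$ be the vector fields on $\cM$ given by a basis of the Lie algebra of $\mathcal K$. Write $\cP$ for the complex polynomial functions on $\cM$ and $\cP_m$ for those of degree at most $m$. Given real polynomials $T=(T_1,\dots,T_N)^\top$, consider the densities
\begin{align*}
p_\theta=\exp(\theta^\top T)/C(\theta),\qquad\theta\in\RR^N,
\end{align*}
with respect to $\sigma$. A \emph{test function} is a tuple $f=(f_i)$ of polynomials, and the Stein operator is
\begin{align}\label{stein}
\cA_\theta f=\frac1{p_\theta}\sum_iR_i(f_ip_\theta)=\sum_i\big(R_if_i+f_i\,R_i(\theta^\top T)\big).
\end{align}
Invariance of $\sigma$ gives $\EE_\theta[\cA_\theta f(X)]=0$. On the sphere the vector fields are $R_{ij}=x_i\partial_{x_j}-x_j\partial_{x_i}$, $i<j$, and the choice $f_{ij}=R_{ij}g$ gives the second order operator of \cite{FGS} applied to $g$. Throughout, $\overline{g(X)}$ denotes the mean of $g$ over an i.i.d.\ sample $X_1,\dots,X_n$.

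Section \ref{sec:general} defines explicit estimators and states the completeness theorem and the efficiency bound. Section \ref{sec:FB} gives sharp results for the Fisher-Bingham distribution, and Section \ref{sec:vmf} treats the von Mises-Fisher and Watson distributions. The proofs are in Appendix \ref{app}.

\section{Explicit estimators}\label{sec:general}

We impose one condition on the model.

\begin{Assumption}\label{ass}
The functions $1,T_1,\dots,T_N$ are linearly independent on $\cM$, and their span contains $\cP_2$.
\end{Assumption}

Since we aim at lower bounds, we use a generous notion of formula. Call a matrix function $Z$ on an open subset of $\CC^q$ \emph{special} if it is holomorphic and invertible and all the matrices $(\partial_jZ)Z^{-1}$ are rational. The entries of special matrices include all holonomic functions away from their singularities. For $q=1$ these are the solutions of linear differential equations with polynomial coefficients, such as $\exp$, $\log$, $\sin$, $\operatorname{erf}$, the Bessel functions and ${}_1F_1$.

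\begin{Definition}\label{def}
A map $F$ is \emph{$q$-explicit} at $z_0$ if its components are among those of a holomorphic map $u(z)$ that solves, near $z_0$, a square system
\begin{align}\label{system}
\Psi\big(z,u,Z_1(u_{(1)}),\dots,Z_l(u_{(l)})\big)=0.
\end{align}
Here $\Psi$ is polynomial, each $u_{(i)}$ consists of at most $q$ components of $u$, the $Z_i$ are special, and the Jacobian of the left-hand side with respect to $u$ is invertible.
\end{Definition}

By adding unknowns to \eqref{system} one sees that this class is closed under arithmetic, composition, differentiation and the implicit function theorem. It therefore allows matrix inversion, eigenvectors of simple eigenvalues, inverse functions and nondegenerate maximisation. The $0$-explicit maps are algebraic.

Let $1,t_1,\dots,t_J$ be a real basis of $\cP_m$ and put $\tau(\theta)=\EE_\theta[t(X)]$. An estimator is \emph{$q$-explicit of order $m$} at $\theta_0$ if
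\begin{align*}
\hat\theta_n=F\big(\overline{t(X)}\big)\quad\text{whenever $\overline{t(X)}$ is near $\tau(\theta_0)$},
\end{align*}
where $F$ is real and $q$-explicit at $\tau(\theta_0)$. We call it \emph{consistent} if it is consistent at all $\theta$ near $\theta_0$, which means that $F(\tau(\theta))=\theta$. The definition is local, so the formula may involve case distinctions and may be tuned to $\theta_0$.

The Stein identities of degree at most $m$ form the space
\begin{align*}
\sR_{\theta,m}=\{\cA_\theta f: f\text{ a test function}\}\cap\cP_m.
\end{align*}
For $z\in\CC^J$ let $\ell_z$ be the linear functional on $\cP_m$ with $\ell_z(1)=1$ and $\ell_z(t)=z$. Thus $\ell_z(g)=\overline{g(X)}$ when $z=\overline{t(X)}$.

The admissible values of $q$ are governed by a geometric invariant. Let $V\subset\CC^d$ be the Zariski closure of $\cM$. A point $x\in V$ is \emph{critical} for $\theta$ if $R_i(\theta^\top T)(x)=0$ for all $i$. Let $\delta$ be the dimension, for generic $\theta$, of the affine span of $\{T(x):x\text{ critical}\}$.

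\begin{Theorem}\label{main}
Suppose Assumption \ref{ass} holds. Then $\delta\ge2$, and there is a nonzero polynomial $\chi$, depending only on the model, with the following properties. Let $\chi(\theta_0)\ne0$, $m\ge1$ and $q<\delta$. Near $\theta_0$ the space $\sR_{\theta,m}$ has a basis, written as a column $g_\theta=\cA_\theta f_\theta$, whose test functions are rational in $\theta$. Moreover:
\begin{enumerate}
\item[(i)] If $\Phi$ is $q$-explicit at $(\theta_0,\tau(\theta_0))$ and $\Phi(\theta,\tau(\theta))=0$ for $\theta$ near $\theta_0$, then there is an analytic matrix $W$ such that, near $(\theta_0,\tau(\theta_0))$,
\begin{align*}
\Phi(\theta,z)=W(\theta,z)\,\ell_z(g_\theta).
\end{align*}
\item[(ii)] Every consistent $q$-explicit estimator of order $m$ at $\theta_0$ satisfies, for an analytic matrix $W$,
\begin{align}\label{rep}
\hat\theta_n-\theta=W\big(\theta,\overline{t(X)}\big)\;\overline{\cA_\theta f_\theta(X)}
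\end{align}
for all $\theta$ near $\theta_0$ and all samples with $\overline{t(X)}$ near $\tau(\theta_0)$.
\end{enumerate}
\end{Theorem}

Part (i) says that every explicit relation between parameters and moments follows from the Stein identities. By \eqref{rep}, $\hat\theta_n$ is exactly the local solution of a weighted system of empirical Stein equations. As $\delta\ge2$, special functions of one variable are always covered.

Let $\Pi_m$ be the orthogonal projection of $L^2(p_\theta)$ onto $\sR_{\theta,m}$. Alongside the Fisher information $\sI(\theta)=\Var_\theta[T]$, define
\begin{align*}
\sI_m(\theta)=\Var_\theta[\Pi_mT].
\end{align*}

\begin{Theorem}\label{bound}
In the situation of Theorem \ref{main}(ii), $\sI_m(\theta_0)$ is invertible and
\begin{align*}
\sqrt n\big(\hat\theta_n-\theta_0\big)\overset{D}{\longrightarrow}N(0,P)\qquad\text{with}\qquad P\succeq\sI_m(\theta_0)^{-1}.
\end{align*}
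For every sufficiently large $m$, equality holds for a consistent estimator that is a rational function of $\overline{t(X)}$.
\end{Theorem}

The matrix $\sI_m^{-1}$ is the classical bound for estimators built from the moment conditions $\sR_{\theta,m}$ \cite{Hansen}. The new assertion is that it applies however the estimator was derived.

\begin{Remark}
The proof rests on a consequence of Assumption \ref{ass}: the sufficient statistic $T(x)+T(x')$ of two observations determines $\{x,x'\}$. This forces the differential Galois group of $C(\theta)$ to be large. The idea of deducing a large group from such a property comes from work on exponential sums \cite{KatzL,FFK}. Simplicity of the underlying module is a case of Kashiwara's theorem \cite{HTT}; compare \cite{KoyamaF} for the Fisher model on rotations. We also use $p$-curvature \cite{KatzP}, and the method of connection forms from \cite{Ax,BCFN}. Theorem \ref{main}(i) is in the spirit of the principle that relations between period integrals come from the rules of calculus \cite{KZ,Ayoub}.
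\end{Remark}

\begin{Remark}
The theorems concern functions of finitely many polynomial moments. They make no claim about non-polynomial statistics, about procedures whose complexity grows with $n$, or about parameters with $\chi(\theta_0)=0$.
\end{Remark}

\section{Fisher-Bingham distribution}\label{sec:FB}

As in \cite{FGS}, we take $A$ symmetric with $A_{dd}=0$ in \eqref{FB}. Then $N=d(d+3)/2-1$ and Assumption \ref{ass} holds. For this family the threshold $\delta$ is sharp.

\begin{Theorem}\label{thmFB}
For the Fisher-Bingham family, $\delta=2d-1$, and $\chi$ can be taken to be the discriminant of the characteristic polynomial of $A$. Suppose that $A_0$ has distinct eigenvalues.
\begin{enumerate}
\item[(i)] For every $m\ge4$, the bound of Theorem \ref{bound} is attained by a rational estimator, and $\sI(\theta_0)-\sI_m(\theta_0)$ has rank $2d-1$. Hence no consistent $(2d-2)$-explicit estimator, of any order, is efficient at $\theta_0$.
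\item[(ii)] The MLE is $(2d-1)$-explicit at $\theta_0$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
The proof gives $\dim\sR_{\theta_0,2}=d(d-1)/2<N$. Therefore no $(2d-2)$-explicit function of the sufficient statistic $(\overline X,\overline{XX^\top})$ is even consistent. An explicit estimator has to use higher moments, as the one in \cite{FGS} does.
\end{Remark}

We next determine the size of the loss. Let $\eff_m(\theta)$ be the smallest eigenvalue of $\sI(\theta)^{-1}\sI_m(\theta)$. When $A$ has distinct eigenvalues, this is the efficiency of the best $(2d-2)$-explicit estimator of order $m$, for the least favourable linear function of $\theta$.

\begin{Theorem}\label{rates}
There are constants $c,C>0$, depending only on $d$, such that for all $m\ge4$ and $\kappa\ge1$:
\begin{enumerate}
\item[(i)] If $\|\theta\|\le\kappa$, then $1-\eff_m(\theta)\le(C\kappa/m)^m$.
\item[(ii)] If $A$ has distinct eigenvalues, then $1-\eff_m(\theta)\ge(c_\theta/m)^m$, where $c_\theta>0$ does not depend on $m$.
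\item[(iii)] If $m\le c\kappa$, then $\eff_m(\theta)\le C/\kappa^2$ for some $\theta$ with $\|\theta\|=\kappa$ for which $A$ has distinct eigenvalues.
\end{enumerate}
\end{Theorem}

At a fixed parameter, explicit estimators thus approach efficiency at the exact rate $m^{-m}e^{O(m)}$. On the other hand, at any fixed order the worst-case efficiency is zero. This applies to the estimator of \cite{FGS}, and no other $(2d-2)$-explicit formula of the same order can remove the defect.

\section{von Mises-Fisher and Watson distributions}\label{sec:vmf}

These families have densities proportional to $\exp(\kappa s(x))$, where $s(x)=(\mu^\top x)^k$ and $\mu\in\mathcal S^{d-1}$. The von Mises-Fisher case is $k=1$ and the Watson case is $k=2$. Assumption \ref{ass} fails for them, and their MLEs are $1$-explicit. For algebraic estimators, however, a short direct argument gives the optimal variance. Put $\rho=\EE[s(X)]$.

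\begin{Theorem}\label{thmvmf}
Let $\kappa_0\neq0$, and let $\hat\kappa_n$ be a consistent $0$-explicit estimator of $\kappa$ of order $2k$ at $(\mu_0,\kappa_0)$. Its asymptotic variance is at least
\begin{align*}
\frac{\kappa_0\big(2\kappa_0-(d+1)\rho\big)}{(d-1)\rho^2}\quad\text{if }k=1,\qquad\qquad
\frac{2+2(d-2)\rho-(d+4)v}{v^2}\quad\text{if }k=2,
\end{align*}
where $v=(d\rho-1)/\kappa_0$. Equality holds whenever the formula for $\hat\kappa_n$ is invariant under orthogonal transformations.
\end{Theorem}

\begin{Remark}
For $k=1$ the bound equals the variance in \cite[Theorem 3.1]{FGS}. That estimator is therefore optimal among algebraic functions of the first two moments. The score matching estimator and the estimator in \cite[Remark 3.3]{FGS} are invariant, so they have the same variance in every dimension. For $k=2$ the bound is attained by $(d\,\overline{s}-1)/(2\,\overline{s(1-s)})$, with $\mu$ replaced by the eigenvector of $\overline{XX^\top}$ for the largest ($\kappa_0>0$) or smallest ($\kappa_0<0$) eigenvalue.
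\end{Remark}

\appendix
\section{Proofs}\label{app}

Assumption \ref{ass} is in force until the proof of Theorem \ref{thmvmf}. We write $\partial_a=\partial/\partial\theta_a$ and $\nu=\dim\cM$.

\subsection{Polynomials modulo Stein identities}

\begin{Lemma}\label{geom}
The ring $\cP$ is a domain, and its only ideals stable under all $R_i$ are $0$ and $\cP$. The variety $V$ is smooth of dimension $\nu$. Its tangent spaces are spanned by the $R_i$, and the bilinear form $x^\top y$ is nondegenerate on them. Finally, $\delta\ge2$.
\end{Lemma}

\begin{proof}
The orbit $\cM$ is a connected analytic manifold and a real algebraic set, so $\cP$ is a domain and $\dim V=\nu$. An ideal stable under the $R_i$ is stable under $\mathcal K$. If a $\mathcal K$-stable ideal contains $f\ne0$, it contains the $\mathcal K$-average of $f\bar f$, a positive constant. Hence every proper closed $\mathcal K$-stable subset of $V$ is empty. This applies to the singular locus, to the set where the $R_i$ have rank less than $\nu$, and to the set where the form degenerates.

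Let $b$ be a real affine function that takes both signs on $\cM$. Every small real perturbation of $b^2$ has a local maximum in $\{b>0\}$, another in $\{b<0\}$, and a minimum distinct from both. So a generic $\theta$ has at least three critical points. Quadratics interpolate arbitrary values at three points, whence $\delta\ge2$.
\end{proof}

Since the coordinates are affine functions of $T$, the map $T$ embeds $V$ in $\CC^N$. The pairs $(x,\theta)$ with $x$ critical for $\theta$ therefore form a vector bundle $\mathcal C$ over $V$ of total dimension $N$. In particular, a generic $\theta$ has finitely many critical points.

Now treat $\theta$ as a vector of indeterminates. Let $M$ be the quotient of $\cP[\theta]$ by the range of $\cA_\theta$ on test functions with entries in $\cP[\theta]$. We write $\equiv$ for congruence modulo this range, and put $H=\CC(\theta)\otimes_{\CC[\theta]}M$. The operators
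\begin{align*}
\nabla_a=\partial_a+T_a
\end{align*}
commute with each other and with $\cA_\theta$. Hence $M$ is a module over the Weyl algebra generated by the $\theta_a$ and $\nabla_a$. It is generated by $1$, because $g(\nabla)1=g(T)$. The map $g\mapsto\int ge^{\theta^\top T}d\sigma$ is well defined on $H$ and turns $\nabla_a$ into $\partial_a$. In particular, $1\ne0$ in $H$.

\begin{Lemma}\label{free}
The dimension $r$ of $H$ over $\CC(\theta)$ is finite. There is a polynomial $\chi\ne0$ such that, with $\cO=\CC[\theta,1/\chi]$, the $\cO$-module $\cO\otimes M$ has a basis $e=(e_1,\dots,e_r)^\top$ with $e_1=1$.
\end{Lemma}

\begin{proof}
View the $\nabla_a$ as coordinates and the $-\theta_a$ as derivatives, and filter $M$ by the degree in $\theta$. The graded module is a quotient of $\cP[\theta]/(R_i(\theta^\top T))_i$, so its support lies in $\mathcal C$ and has dimension at most $N$. Thus $M$ is holonomic. Holonomicity is preserved when coordinates and derivatives are exchanged (the Fourier transform), and a holonomic module has finite rank over the field of rational functions \cite[Sections 3.1 and 3.2]{HTT}. So $r<\infty$.

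Choose a basis $e_1=1,e_2,\dots,e_r\in\cP$ of $H$. Choose $\chi$ so that the finitely many identities expressing $\nabla_ae_j$ in this basis, including their test functions, have coefficients in $\cO$. The $\cO$-span of the $e_j$ in $\cO\otimes M$ is then stable under $\nabla$ and contains $1$, so it is the whole module.
\end{proof}

By specialisation, $e$ is a basis of $\cP$ modulo the range of $\cA_\theta$ at every $\theta$ with $\chi(\theta)\ne0$. The resulting map $\cP_m\to\CC^r$ has kernel $\sR_{\theta,m}$ and is onto for large $m$. After multiplying $\chi$ by finitely many minors, its rank is constant on $\{\chi\ne0\}$ for every $m$. Solving for the kernel near $\theta_0$ gives the basis $g_\theta$ of Theorem \ref{main}, which can be taken real for real $\theta$. The arguments below apply to any $\chi$ and any basis $e$ of $\cO\otimes M$ with $e_1=1$ for which these ranks are constant.

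Write $\nabla_ae\equiv\Omega_ae$ and $t\equiv Be$, with matrices $\Omega_a$ and $B$ over $\cO$. The vector $y=\int e\exp(\theta^\top T)\,d\sigma$ satisfies
\begin{align}\label{pfaff}
\partial_ay=\Omega_ay,\qquad y_1=C(\theta),\qquad\tau=By/y_1.
\end{align}
Every functional on $\cP_m/\sR_{\theta,m}$ extends to $\CC^r$. Therefore
\begin{align}\label{fibre}
\{z:\ell_z(g_\theta)=0\}=\{\tau(\theta)+B(\theta)\eta:\ \eta\in\CC^r,\ \eta_1=0\}.
\end{align}

\subsection{A rigidity lemma}

In the next lemma, critical points are those of the indeterminate $\theta$, with coordinates in an algebraic closure of $\CC(\theta)$.

\begin{Lemma}\label{rigid}
(a) The number of critical points is at most $r$.

(b) Let $E$ be a finitely generated extension of $\CC(\theta)$, and let $w$ be one of the partial derivatives with respect to a transcendence basis of $E$ over $\CC$. Put $\Omega_w=\sum_aw(\theta_a)\Omega_a$. If the solutions of $wU=[\Omega_w,U]$ span $E^{r\times r}$, then $h=w(\theta)^\top T$ takes the same value at all critical points.
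\end{Lemma}

\begin{proof}
We reduce modulo a prime. For (a) take $E=\CC(\theta)$. In both cases, enlarge $E$ by a finite extension so that it contains the coordinates of the critical points.

At each critical point choose affine functions $\zeta_1,\dots,\zeta_\nu$ of $x$ that are local coordinates on $V$ centred there. Write $R_i=\sum_ka_{ik}\partial_{\zeta_k}$. Let $\varrho$ be the square root of the determinant of the metric in these coordinates, scaled so that $\varrho(0)=1$. The $R_i$ preserve the metric, so $\sum_k\partial_{\zeta_k}(\varrho a_{ik})=0$. This gives
\begin{align}\label{local}
\varrho\,\cA_\theta f=\sum_kD_k\Big(\varrho\sum_ia_{ik}f_i\Big),\qquad D_k=\partial_{\zeta_k}+\partial_{\zeta_k}(\theta^\top T).
\end{align}
The power series $x(\zeta)$, $a_{ik}$ and $\varrho$ come from the implicit function theorem and one square root. Their coefficients therefore lie in a finitely generated subring of $E$.

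Let $v$ be the transcendence basis. Every finite subset of $E$ lies in a ring $\Lambda=\Lambda_0[v,1/b][\alpha]$, where $\Lambda_0\subset\CC$ is a finitely generated ring, $b\in\Lambda_0[v]$, and $\alpha$ is a primitive element of $E/\CC(v)$ whose monic minimal polynomial has coefficients in $\Lambda_0[v,1/b]$ and unit discriminant. Such a ring is stable under $w$. For every prime $p$, the map $w^p$ is a derivation of $\Lambda/p\Lambda$ that kills $\Lambda_0[v]$, and so it is zero.

Choose $\Lambda_0$ to contain the coefficients of $T$, of the $R_i$, of generators of the ideal of $V$, of the expressions for $x$ in terms of $T$, and of the identities $\nabla_ae\equiv\Omega_ae$. Choose $\Lambda$ to contain $\theta$, $1/\chi$ and the coefficients of the power series above. Arrange also that all nonzero differences between coordinates of critical points are units. For (b), arrange the same for the values of $h$ at these points, and that $\Lambda^{r\times r}$ is spanned by solutions $U$.

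Let $\mathcal N\subset\Lambda[x]$ be the sum of the range of $\cA_\theta$ and the ideal generated by the chosen equations of $V$. The last argument in the proof of Lemma \ref{free} works over $\Lambda_0[\theta,1/\chi]$, so the $e_j$ span $\Lambda[x]/\mathcal N$. Let $\FF$ be the quotient of $\Lambda$ by a maximal ideal. It is a finite field, of characteristic $p$ say. We shall use Jacobson's formula
\begin{align}\label{jac}
(D+g)^p=D^p+D^{p-1}(g)+g^p,
\end{align}
valid for a derivation $D$ and an element $g$ of a commutative ring of characteristic $p$.

Fix a critical point $x^*$. The commuting operators $D_k$ act on $Q=\FF[[\zeta]]/(\zeta_1^p,\dots,\zeta_\nu^p)$. As $\partial_{\zeta_k}^p=0$ and $\partial_{\zeta_k}(\theta^\top T)$ has no constant term, \eqref{jac} gives $D_k^p=0$ on $Q$. Hence $\sum_kD_kQ\ne Q$, and there is a nonzero functional $\lambda_0$ on $Q$ that vanishes on this sum. By \eqref{local}, $\lambda(f)=\lambda_0(\varrho f)$ is a nonzero functional on $\FF[x]$ that vanishes on the image of $\mathcal N$. It satisfies
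\begin{align}\label{eigen}
\lambda(g^pf)=g(x^*)^p\,\lambda(f),\qquad f,g\in\FF[x].
\end{align}
By \eqref{eigen}, the functionals attached to distinct critical points are linearly independent. This proves (a).

For (b), the operator $\nabla_w=w+h$ preserves $\mathcal N$. Since $h=w(\theta^\top T)$, formula \eqref{jac} gives $\nabla_w^p=h^p$ modulo $p$. On rows $a$ of coefficients of $e$, this operator acts by $a\mapsto wa+a\Omega_w$, which commutes with right multiplication by every solution $U$. Modulo $p$ its $p$-th power is $\Lambda$-linear, because $w^p=0$. That power commutes with all matrices and so is a scalar $\beta$. Thus $(h^p-\beta)\Lambda[x]\subset\mathcal N+p\Lambda[x]$. By \eqref{eigen}, $h(x^*)^p=\beta$ in $\FF$ for every critical point $x^*$. The values $h(x^*)$ therefore agree in $\FF$. As their nonzero differences are units of $\Lambda$, they agree in $E$.
\end{proof}

\subsection{The Galois group}

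Let $Y$ be an invertible holomorphic solution of $\partial_aY=\Omega_aY$ near $\theta_0$, and let $K=\CC(\theta,Y)$. We use three facts from Picard-Vessiot theory \cite[Chapters 1, 2 and Appendix D]{vdPS}.
\begin{enumerate}
\item[(G1)] The automorphisms of $K/\CC(\theta)$ that commute with the $\partial_a$ act by $Y\mapsto Yg$ and form an algebraic group $G\subset GL_r(\CC)$. The fixed field of its identity component $G^0$ is finite over $\CC(\theta)$.
\item[(G2)] Taking annihilators matches the $\nabla$-stable subspaces of $H$ and of $\Sym^2H$ bijectively with the $G$-stable subspaces of $\CC^r$ and of $\Sym^2\CC^r$.
\item[(G3)] The map $D\mapsto Y^{-1}DY$ identifies the derivations of $K/\CC(\theta)$ with $K\otimes\fg$, where $\fg$ is the Lie algebra of $G$.
\end{enumerate}

\begin{Lemma}\label{irred}
The group $G$ acts irreducibly on $\CC^r$ and on $\Sym^2\CC^r$.
\end{Lemma}

\begin{proof}
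For $j\in\{1,2\}$ let $\cQ$ be the ring of polynomial functions on $V^j$ and $\cQ^+$ its symmetric part. Put $S=T$ if $j=1$ and $S(x,x')=T(x)+T(x')$ if $j=2$. Let $R$ range over the fields $R_i$ on each factor, and put $\Theta=\theta^\top S$. The $j$-th tensor power of $M$ over $\CC[\theta]$ is $\cQ[\theta]$ modulo the ranges of the operators $R+R\Theta$, and $\nabla_a$ acts on it as $\partial_a+S_a$. Let $M_j$ be the image of $\cQ^+[\theta]$ in it. Then $\CC(\theta)\otimes M_j=\Sym^jH$.

The components of $S$ generate $\cQ^+$. Indeed, a symmetric polynomial in $(x,x')$ is a polynomial in $x+x'$ and $(x-x')(x-x')^\top$, and hence in $x+x'$ and $xx^\top+x'x'^\top$. Also, $S$ is an immersion where $x\ne x'$. For if its differential kills $(v,v')$, then $v'=-v$ and $v(x-x')^\top+(x-x')v^\top=0$, so $v=0$.

\emph{Step 1: every nonzero $f\in\cQ^+$ generates $M_j$.} By Lemma \ref{geom} for the orbit $\cM^j$, the iterated derivatives $R\cdots Rf$ generate the unit ideal of $\cQ$. Repeated use of $g\,Rf\equiv-f(Rg+gR\Theta)$ gives $1\equiv f\Xi$ for some $\Xi\in\cQ[\theta]$. After symmetrising, $\Xi=\sum_\alpha\theta^\alpha g_\alpha(S)$, and so $1\equiv\sum_\alpha\theta^\alpha g_\alpha(\nabla)f$.

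\emph{Step 2: a dichotomy.} Choose a polynomial $h$, with $h(S)$ not identically zero, such that wherever $h(S)\ne0$ the map $S$ is an immersion into the smooth locus of the closure of its image. For $j=1$ take $h=1$. Over $\{h(S)\ne0\}$ the linear forms $R\Theta$ in $\theta$ have constant rank. They define a vector bundle $\mathcal C_j$ and generate its ideal.

Let $\varphi\in\cQ^+[\theta]$ have degree $k$ in $\theta$ and leading form $\varphi_k$. Suppose first that $\varphi_k$ is nonzero at some $(x^*,\theta^*)\in\mathcal C_j$. As $\theta^*$ is conormal to the image of $S$ at a smooth point, there is a polynomial $g$ with $g(S)=0$ and $\grad g(S(x^*))=\theta^*$. Taylor expansion of $g(\nabla)=g(S+\partial)$ gives
\begin{align*}
g(\nabla)^k\varphi=k!\,\varphi_k\big(\,\cdot\,,\grad g(S)\big).
\end{align*}
This is a nonzero element of $\cQ^+$, so $\varphi$ generates $M_j$.

If instead $\varphi_k$ vanishes on $\mathcal C_j$, then $h(S)^b\varphi_k=\sum_Rg_R\,R\Theta$ for some $b$ and some $g_R$ of degree $k-1$ in $\theta$. Hence $h(\nabla)^b\varphi$ is congruent to an element of lower degree, which we may symmetrise. By induction, every element of $M_j$ either generates $M_j$ or belongs to
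\begin{align*}
M_j^0=\{\varphi\in M_j:h(\nabla)^b\varphi=0\text{ for some }b\}.
\end{align*}
This set is a submodule by the commutation relations. It is proper, since $h(\nabla)^b1=h(S)^b$ generates $M_j\neq0$.

\emph{Step 3: conclusion.} For $j=1$ we have $M_1^0=0$, so $M$ is simple. By (G2), $G$ is irreducible on $\CC^r$. It is therefore reductive, and all its representations are completely reducible.

If $\Sym^2\CC^r$ were reducible, we would have $\Sym^2H=H'\oplus H''$ with proper $\nabla$-stable summands. Decomposing $1$ and clearing denominators gives $b=\varphi'+\varphi''$ in $M_2$, where $0\ne b\in\CC[\theta]$ and neither $\varphi'$ nor $\varphi''$ generates $M_2$. Thus $b\in M_2^0$.

Now $\mathcal C_2$ is dense in the vector bundle of all $(x,x',\theta)$ with $x\ne x'$ both critical for $\theta$. The projection of this bundle contains every real $\theta\ne0$, since $\theta^\top T$ has a maximum and a minimum on $\cM$. Hence the leading form of $b$ does not vanish on $\mathcal C_2$. By Step 2, $b$ generates $M_2$, a contradiction.
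\end{proof}

\begin{Lemma}\label{group}
The Lie algebra $\fs=[\fg,\fg]$ is simple, $\fg\subset\fs\oplus\CC I_r$, and $\fs c=\CC^r$ for every nonzero $c\in\CC^r$.
\end{Lemma}

\begin{proof}
The group $G$ permutes the isotypic components of $\CC^r$ under $G^0$, so it preserves the sum of their symmetric squares. By Lemma \ref{irred} there is only one component. Hence the centre of the reductive algebra $\fg$ consists of scalars.

If $\fs=0$, all matrices $Y\xi Y^{-1}$ with $\xi\in\CC^{r\times r}$ are fixed by $G^0$. By (G1), Lemma \ref{rigid}(b) then applies to every $w=\partial_a$ and gives $\delta=0$. So $\fs\ne0$.

Thus $\CC^r$ is a sum of copies of one faithful irreducible $\fs$-module $U_\lambda$, of highest weight $\lambda$. The Casimir operator of $\fs$ commutes with $G$, so it is scalar on $\Sym^2\CC^r$. In $U_\lambda\otimes U_\lambda$ the module $U_{2\lambda}$ occurs once, and its Casimir eigenvalue is strictly larger than that of any other component. If there were two copies of $U_\lambda$, then $\Sym^2\CC^r$ would contain the reducible module $U_\lambda\otimes U_\lambda$, which is impossible. Hence $\CC^r=U_\lambda$ and $\Sym^2\CC^r=U_{2\lambda}$.

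If $\fs$ were not simple, then $\CC^r=U'\otimes U''$ with both dimensions at least two, and $\bigwedge^2U'\otimes\bigwedge^2U''$ would be a proper nonzero submodule of $\Sym^2\CC^r$. Finally, by Kostant's theorem \cite{Lich}, the nonzero $c\in U_\lambda$ with $c\otimes c\in U_{2\lambda}$ form one orbit of the connected group with Lie algebra $\fs$. Here this orbit is $\CC^r\setminus\{0\}$, so $\fs c=\CC^r$.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{main}]
Part (ii) is part (i) for $\Phi(\theta,z)=F(z)-\theta$. For (i), take a system \eqref{system} for $\Phi$ and evaluate $u$ and the $Z_i(u_{(i)})$ along $(\theta,\tau(\theta))$. Let $L$ be the field generated over $K$ by these germs at $\theta_0$. It is finitely generated. By the implicit function theorem it is stable under the $\partial_a$, and its constants are $\CC$.

Put $Z_0=Y$ and $u_{(0)}=\theta$. Let $\Omega_{i,k}=(\partial_kZ_i)Z_i^{-1}$ be the rational matrices attached to $Z_i$. For a derivation $D$ of $L/\CC$ and $0\le i\le l$, define
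\begin{align*}
\Omega_i(D)=\sum_k\Omega_{i,k}(u_{(i)})\,Du_{(i),k},\qquad\omega_i(D)=Z_i^{-1}\big(DZ_i-\Omega_i(D)Z_i\big).
\end{align*}
Thus $\omega_i(D)=0$ means that $D$ obeys the chain rule for $Z_i$. We shall construct derivations that obey it for all $i\ge1$, kill $\theta$, and move $y$ in any prescribed direction.

\emph{Step 1: a Lie algebra.} The map $\omega=(\omega_0,\dots,\omega_l)$ is $L$-linear and $\omega(\partial_a)=0$. The integrability conditions for the $\Omega_{i,k}$ give the Maurer-Cartan equation
\begin{align}\label{MC}
D\omega(D')-D'\omega(D)-\omega([D,D'])+[\omega(D),\omega(D')]=0.
\end{align}
Taking $D=\partial_a$ shows that the image of $\omega$ is stable under $\partial_a$. The derivatives of its reduced echelon basis have zero pivot entries and therefore vanish. So the image is $L\otimes\fh$ for a complex vector space $\fh$. By \eqref{MC}, $\fh$ is a Lie algebra. Derivations extend from $K$ to $L$, so by (G3) the projection of $\fh$ to the factor $0$ is $\fg$.

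\emph{Step 2: one special function.} Fix $i\ge1$ and consider the ideal $\fk_i=\{\xi\in\fh:\xi_i=0\}$. We claim that its projection to $\fg$ contains $\fs$. Suppose not. By Lemma \ref{group}, the projection then consists of scalars. Let $\mathcal H$ be the $L$-span of the pairs
\begin{align*}
(U_i,U_0)=\big(Z_i\xi_iZ_i^{-1},\,Y\xi_0Y^{-1}\big),\qquad\xi\in[\fh,\fh].
\end{align*}
Here $\xi_0$ runs through $\fs$, and $\xi_i=0$ implies $\xi_0=0$. Hence all pivots of the reduced echelon basis of $\mathcal H$ lie in the first component.

For every derivation $D$, the operator
\begin{align*}
\widetilde D(U_i,U_0)=\big(DU_i-[\Omega_i(D),U_i],\ DU_0-[\Omega_0(D),U_0]\big)
\end{align*}
preserves $\mathcal H$, since it replaces $\xi$ by $[\omega(D),\xi]$. Let $E$ be the algebraic closure of $\CC(\theta,u_{(i)})$ in $L$. If $D$ kills $E$, then $\widetilde D=D$, so $D$ kills the echelon basis. The entries of this basis therefore lie in $E$.

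Extend a transcendence basis of $\CC(u_{(i)})$ to one of $E$. The added variables give at least $N-q$ partial derivatives $w$ with $wu_{(i)}=0$, which we extend to $L$. The vectors $w(\theta)\in E^N$ are linearly independent, because a derivation that kills $\theta$ and $u_{(i)}$ kills $E$.

For such a $w$ we have $\Omega_i(w)=0$. If $(U_i,U_0)$ belongs to the echelon basis, then $\widetilde w(U_i,U_0)$ is an element of $\mathcal H$ with zero pivot entries, so it vanishes. Thus $wU_0=[\Omega_w,U_0]$. These matrices $U_0$ span $Y(L\otimes\fs)Y^{-1}$. Their products solve the same equation, and by Burnside's theorem the products span all matrices. By Lemma \ref{rigid}(b), each $w(\theta)$ is orthogonal to all differences $T(x)-T(x')$ of values at critical points. Hence $N-q\le N-\delta$. This contradicts $q<\delta$ and proves the claim.

\emph{Step 3: all special functions.} The iterated commutator $[\fk_1,[\fk_2,\dots,\fk_l]\dots]$ lies in every $\fk_i$. Its projection to $\fg$ contains $\fs$, because $[\fs,\fs]=\fs$. Hence $(\xi,0,\dots,0)$ is in the image of $\omega$ for every $\xi\in L\otimes\fs$.

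By \eqref{pfaff}, $y=Yc$ for a nonzero constant vector $c$. Let $\eta\in\CC^r$ with $\eta_1=0$. By Lemma \ref{group} there is $\xi\in L\otimes\fs$ with $\xi c=Y^{-1}\eta$. Take $D$ with $\omega(D)=(\xi,0,\dots,0)$, and subtract $\sum_a(D\theta_a)\partial_a$ from it. Then
\begin{align*}
D\theta=0,\qquad Dy=\eta,\qquad D\tau=B\eta/y_1.
\end{align*}
Apply $D$ to \eqref{system}. The chain rule holds for $Z_1,\dots,Z_l$ and the Jacobian is invertible, so $Du=(\partial_zu)\,D\tau$. Since $\Phi(\theta,\tau(\theta))=0$, we obtain
\begin{align*}
\partial_z\Phi(\theta,\tau(\theta))\,B(\theta)\eta=0\qquad\text{for $\theta$ near $\theta_0$}.
\end{align*}

The function $\partial_z\Phi(\theta,z)B(\theta)\eta$ is again $q$-explicit, so the argument can be repeated. Hence all derivatives of $\Phi(\theta,\cdot)$ along the affine space \eqref{fibre} vanish at $\tau(\theta)$. By analyticity, $\Phi$ vanishes on $\{\ell_z(g_\theta)=0\}$ near $(\theta_0,\tau(\theta_0))$. The entries of $g_\theta$ are linearly independent and have mean zero, so the entries of $\ell_z(g_\theta)$ have independent differentials in $z$. They are thus part of a local coordinate system, and Taylor's formula gives $W$.
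\end{proof}

\begin{proof}[Proof of Theorem \ref{bound}]
By \eqref{rep}, $\hat\theta_n-\theta_0=\overline{\psi(X)}+O_P(1/n)$, where the components of $\psi=\partial_zF(\tau(\theta_0))(t-\tau(\theta_0))$ lie in $\sR_{\theta_0,m}$. So $P=\Var[\psi]$. Differentiating $F(\tau(\theta))=\theta$ gives $I_N=\EE[\psi T^\top]=\EE[\psi(\Pi_mT)^\top]$. The matrix Cauchy-Schwarz inequality now shows that $\sI_m$ is invertible and that $P\succeq\sI_m^{-1}$.

For attainment, let $m\ge2\max_a\deg T_a$ be so large that all $e_j$ have degree at most $m$ in $x$. The empirical Stein equations with the test functions $(R_iT_a)_i$, $a=1,\dots,N$, are linear in $\theta$. Their population matrix $\sum_i\EE[R_iT\,R_iT^\top]$ is positive definite. They therefore define a consistent rational estimator $\tilde\theta_n$ of order $m$.

Every moment is a combination of the $\EE_\theta[e_j]$ with coefficients in $\cO$. Hence $\Sigma=\EE_\theta[g_\theta g_\theta^\top]$ and $\Gamma=\EE_\theta[g_\theta T^\top]$ are rational functions of $(\theta,\tau(\theta))$, which we may take to have real coefficients. Note that $\sI_m=\Gamma^\top\Sigma^{-1}\Gamma$. Evaluate these functions at $(\tilde\theta_n,\overline{t(X)})$ and put
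\begin{align*}
\hat\theta_n=\tilde\theta_n+\big(\Gamma^\top\Sigma^{-1}\Gamma\big)^{-1}\Gamma^\top\Sigma^{-1}\,\overline{g_{\tilde\theta_n}(X)}.
\end{align*}
This estimator is rational and consistent. Differentiating $\EE_\theta[g_\theta]=0$ gives $\EE_\theta[\partial_\theta g_\theta]=-\Gamma$, so the error of $\tilde\theta_n$ cancels to first order. The influence function is $\sI_m^{-1}\Gamma^\top\Sigma^{-1}g_{\theta_0}$, with variance $\sI_m^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmFB}]
A complex symmetric matrix with distinct eigenvalues is diagonalised by a complex orthogonal matrix. This change of variables preserves $V$ and the span of the $R_{ij}$, so we may compute with $A=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$.

If all $\mu_i\ne0$, the critical points are
\begin{align*}
x_i=\frac{\mu_i}{2(\gamma-\lambda_i)},\qquad\text{where}\quad\sum_i\frac{\mu_i^2}{4(\gamma-\lambda_i)^2}=1.
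\end{align*}
For real $A$ and small real $\mu$ this equation has $2d$ distinct roots $\gamma$, two near each $\lambda_i$. By partial fractions, $1$, $x_i$ and $x_i^2$ span the functions $b(\gamma)/\prod_i(\gamma-\lambda_i)^2$ with $\deg b\le2d$. They thus interpolate arbitrary values at the roots. Hence $\delta=2d-1$, and $r\ge2d$ by Lemma \ref{rigid}(a).

Write $\cA_\theta^{ij}g$ for \eqref{stein} when the only nonzero entry of the test function is $f_{ij}=g$. For any $\mu$ we have
\begin{align}\label{reduce}
\begin{split}
2(\lambda_j-\lambda_i)x_ix_jg&=\cA_\theta^{ij}g-R_{ij}g-(\mu_jx_i-\mu_ix_j)g,\\
x_i^k&=x_i^{k-2}-\sum_{j\ne i}x_i^{k-2}x_j^2\qquad(k\ge3).
\end{split}
\end{align}
These rules reduce every element of $\cP_m$, $m\ge2$, to the span of $1$, $x_i$ and $x_i^2$, using test functions of degree at most $m-2$. By Vandermonde's determinant, this is the span of the $2d$ functions
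\begin{align*}
e=\big(1,\,x_1,\dots,x_d,\,x^\top Ax,\dots,x^\top A^{d-1}x\big)^\top.
\end{align*}
Let $\chi$ be the discriminant. The map $(b,f)\mapsto b^\top e+\cA_\theta f$, with $\deg f\le m-2$, is a map of finite free $\cO$-modules with target $\cO\otimes\cP_m$. It is onto at every point of $\{\chi\ne0\}$, and hence onto. Thus $e$ spans $\cO\otimes M$, and it is a basis because $r\ge2d$. The map $\cP_m\to\CC^{2d}$ is injective for $m=1$ and onto for $m\ge2$. So this $\chi$ is admissible in Theorem \ref{main}, and the construction in the proof of Theorem \ref{bound} works for $m\ge4$.

A real vector $a$ is in the kernel of $\sI-\sI_m$ exactly when $a^\top(T-\EE T)\in\sR_{\theta_0,m}$. The centred elements of $\cP_2$ map onto a hyperplane of $\CC^{2d}$. The rank is therefore $2d-1$, which proves (i).

For (ii), choose $Y$ with first column $y$, and restrict it to the $(2d-1)$-dimensional space of parameters with diagonal $A$. Near any point with distinct eigenvalues it is a special matrix, with $C$ as an entry. For general $A=O\operatorname{diag}(\lambda_i)O^\top$ we have
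\begin{align*}
C(\mu,A)=e^{\lambda_d}\,C\big(O^\top\mu,\operatorname{diag}(\lambda_i-\lambda_d)\big),
\end{align*}
and $O$ and $\lambda$ are $0$-explicit at $A_0$. So $C$ is $(2d-1)$-explicit. The same holds for $\grad C/C$ and for its local inverse, which gives the MLE.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rates}]
Write $\|\cdot\|_\theta$ for the norm of $L^2(p_\theta)$. Constants may change from line to line. By definition, $\eff_m(\theta)$ is the minimum of $\|\Pi_mg\|_\theta^2$ over centred $g\in\cP_2$ with $\|g\|_\theta=1$.

(i) We may assume $m\ge4\kappa$. Take such a $g$. As $p_\theta\ge e^{-C\kappa}$, we have $\|g\|_\infty\le e^{C\kappa}$. Let $\Delta=\sum_{i<j}R_{ij}^2$ be the spherical Laplacian, and let $\Delta^{-1}$ vanish on constants. The smooth functions
\begin{align*}
f_{ij}=e^{-\theta^\top T}R_{ij}\Delta^{-1}\big(ge^{\theta^\top T}\big)
\end{align*}
solve $\cA_\theta f=g$. For $a\ge2$ let $|\varphi|_a$ be the infimum of $\sum_ka^k\|\varphi_k\|_\infty$ over all expansions $\varphi=\sum_k\varphi_k$ with $\varphi_k\in\cP_k$. This norm is submultiplicative, so $|e^{\pm\theta^\top T}|_a\le e^{C\kappa a^2}$.

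The operator $R_{ij}\Delta^{-1}$ preserves $\cP_k$ and has norm at most one in $L^2(\sigma)$. Its norm on $\cP_k$ for $\|\cdot\|_\infty$ is therefore at most $(\dim\cP_k)^{1/2}\le C2^k$. So it is bounded from $|\cdot|_{2a}$ to $|\cdot|_a$, and $|f_{ij}|_a\le e^{C\kappa a^2}$.

Truncate a nearly optimal expansion of $f$ at degree $m-2$, and call the result $\tilde f$. Then $\cA_\theta\tilde f\in\sR_{\theta,m}$. By Bernstein's inequality, $\cA_\theta$ has norm at most $C(k+\kappa)$ for $\|\cdot\|_\infty$ on test functions of degree $k$. Hence
\begin{align*}
\|g-\cA_\theta\tilde f\|_\infty\le C(m+\kappa)\,a^{1-m}e^{C\kappa a^2}.
\end{align*}
The choice $a^2=m/\kappa$ gives (i).

For the other parts we need a standard estimate. Given a nonempty open set $\mathcal U\subset\mathcal S^{d-1}$, each $g\in\cP_m$ can be written as $\sum_{|\alpha|\le m}g_\alpha x^\alpha$ with
\begin{align}\label{remez}
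\sum_\alpha|g_\alpha|\le C_{\mathcal U}^m\,\|g\|_{L^2(\mathcal U,\sigma)}.
\end{align}
Indeed, in spherical coordinates $g$ is a trigonometric polynomial of degree at most $m$ in each angle. The Remez-type inequality $\sup|\varphi|^2\le C_I^m\int_I|\varphi|^2$ for an interval $I$ \cite[Chapter 5]{BE}, applied to each angle, bounds $\|g\|_\infty$ by the right-hand side. The even and odd parts of $g$ extend to homogeneous polynomials of degree at most $m$ that are bounded by $\|g\|_\infty$ on the unit ball. Their coefficients are then at most $C^m\|g\|_\infty$.

(ii) Diagonalise $A$. By Theorem \ref{thmFB} there are a centred $g\in\cP_2$ and a linear functional $\ell$ on $\cP$ that vanishes on the range of $\cA_\theta$ and has $\ell(g)=1$. Put $b_k=\max_{|\alpha|\le k}|\ell(x^\alpha)|$. By \eqref{reduce}, $b_k\le C_\theta(b_{k-1}+kb_{k-2})$ for $k\ge3$, so $b_m\le C_\theta^mm^{m/2}$. With \eqref{remez},
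\begin{align*}
1=\ell(g-\Pi_mg)\le C_\theta^m\,m^{m/2}\,\|g-\Pi_mg\|_\theta,
\end{align*}
which proves (ii).

(iii) Take $\mu=0$ and $A=\kappa A_1$, where $A_1=\operatorname{diag}(a_1,\dots,a_d)$ with $a_1>\dots>a_d=0$ is fixed and scaled so that $\|\theta\|=\kappa$. Put $\gamma=(a_1-a_2)/2$ and $\mathcal U=\{x^\top A_1x>a_1-\gamma\}$. Let $p_*$ be the infimum of $p_\theta$ on $\mathcal U$. Then $p_*\le1/\sigma(\mathcal U)$, and $p_\theta\le p_*e^{-\gamma\kappa}$ on the equator $\{x_1=0\}$.

Let $m\le\kappa$, and let $g\in\sR_{\theta,m}$ have $\|g\|_\theta=1$. By \eqref{remez}, its coefficients have absolute sum at most $C^mp_*^{-1/2}$. Since $|\lambda_i-\lambda_j|\ge c\kappa$, each round of \eqref{reduce} lowers the degree and multiplies this sum by at most $C$. After at most $m$ rounds we obtain $g=b^\top e+\cA_\theta f$ with $\|f\|_\infty\le C^mp_*^{-1/2}$. Here $b=0$, because $e$ is a basis modulo the range of $\cA_\theta$. The divergence theorem on the two hemispheres gives
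\begin{align*}
\big|\EE_\theta[\sgn(x_1)g]\big|\le C\|f\|_\infty\,p_*e^{-\gamma\kappa}\le C^me^{-\gamma\kappa}.
\end{align*}
For $m\le c\kappa$ with $c$ small, this is at most $C/\kappa$. Laplace's method at the two modes gives $\|x_1-\sgn(x_1)\|_\theta\le C/\kappa$ and $\|x_1\|_\theta\ge c$. Hence $|\EE_\theta[x_1g]|\le C/\kappa$ for all such $g$, that is, $\|\Pi_mx_1\|_\theta\le C/\kappa$. As $x_1$ is centred, (iii) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmvmf}]
Fix $\mu=\mu_0$, and let $\mathcal K_0$ be the group of orthogonal maps that preserve $s$. The $\mathcal K_0$-invariant elements of $\cP_{2k}$ are the quadratics in $s$. The test function $(R_{ij}s)$ shows that the function
\begin{align*}
g_\kappa=(d-1)s-\kappa(1-s^2)\quad(k=1),\qquad g_\kappa=ds-1-2\kappa s(1-s)\quad(k=2)
\end{align*}
has mean zero. For $\kappa\ne0$ and a free variable $a$, there is a unique $z(\kappa,a)$ such that $\ell_z$ is $\mathcal K_0$-invariant, $\ell_z(s)=a$ and $\ell_z(g_\kappa)=0$. It is rational in $(\kappa,a)$, and the true moments are $z(\kappa,\rho(\kappa))$.

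The function $\rho(\kappa)$ is meromorphic on $\CC$ and has different finite limits as $\kappa\to\pm\infty$. So it is not rational, and hence not algebraic. The algebraic function $F(z(\kappa,a))-\kappa$ vanishes on its graph and must vanish identically.

Let $\psi$ be the influence function of $\hat\kappa_n$. Differentiating in $a$ gives $\ell'(\psi)=0$, where $\ell'$ is the derivative of $\ell_{z(\kappa_0,a)}$ in $a$. Also $\EE\psi=0$, and consistency gives $\EE[\psi s]=1$. The $\mathcal K_0$-average $\tilde\psi$ satisfies the same three conditions, and $\Var[\tilde\psi]\le\Var[\psi]$. If the estimator is invariant, then $\tilde\psi=\psi$. The first two conditions are independent on the quadratics in $s$, and $g=g_{\kappa_0}$ satisfies both. Hence $\tilde\psi=g/\EE[gs]$.

It remains to compute $\EE[g^2]/\EE[gs]^2$. Integration by parts gives $\EE[g\,\varphi(s)]=\EE[(1-s^2)\varphi'(s)]$ for $k=1$ and $\EE[g\,\varphi(s)]=2\EE[s(1-s)\varphi'(s)]$ for $k=2$. Taking $\varphi=1$, $s$ and $g$ in turn, we find
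\begin{alignat*}{3}
k=1:&\qquad&\EE[gs]&=(d-1)\rho/\kappa_0,\qquad&\EE[g^2]&=2(d-1)-(d+1)\EE[gs],\\
k=2:&&\EE[gs]&=v,&\EE[g^2]&=2+2(d-2)\rho-(d+4)v.
\end{alignat*}
These give the stated bounds.
\end{proof}

\end{document}
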